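\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\vt}{\mathbin{\bar\otimes}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Random operators corresponding to symmetric norms]{On the Distribution of Random Operators corresponding to Symmetric Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1\le p<2$ and let $E\neq\ell_p$ be a symmetric sequence space that embeds into a noncommutative space $L_p(\cM)$. We give an explicit distribution on the same space $L_p(\cM)$ such that independent random operators $X_1,X_2,\dots$ with this distribution satisfy
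\[
\frac1C\|x\|_E\le\Big(\E\Big\|\sum_j x_jX_j\Big\|_p^p\Big)^{1/p}\le C\|x\|_E .
\]
It follows that a unitary ideal $S_E$ embeds into $L_p(\cR)$, where $\cR$ is the hyperfinite $\mathrm{II}_1$ factor, if and only if $E$ embeds into $L_p(\cR)$ and $E\ne\ell_p$. We also construct one space $E$ whose ideal embeds into $L_p(\cR)$ for all $1\le p<2$, although $E$ does not even embed into $L_0[0,1]$. Finally, symmetric integrable random vectors in arbitrary Banach spaces generate, for $p=1$, exactly those symmetric spaces that are contained in $\ell_2$ and different from $\ell_1$.
\end{abstract}

\maketitle

\section{Introduction}

Bretagnolle and Dacunha-Castelle \cite{BDC} discovered that independent copies of a symmetric integrable random variable span an Orlicz sequence space in $L_1$. Using de Finetti's theorem, Dacunha-Castelle \cite{DC} then proved that every subspace of $L_1$ with a symmetric basis is an average of Orlicz spaces. The finite-dimensional version is due to Kwapie\'n and Sch\"utt \cite{KS1} (see also \cite{KS2,RS}). Later, Gordon, Litvak, Sch\"utt and Werner \cite{GLSW} expressed the Orlicz functions arising in such averages in terms of the distribution. Alonso-Guti\'errez, Christensen, Passenbrunner and Prochno \cite{ACPP} went in the opposite direction. Starting from a smooth Orlicz function whose derivatives satisfy a sign condition, they wrote down a density that generates its norm, and they suggested that inversion formulas could help to describe larger classes of subspaces.

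A scalar distribution produces nothing but Orlicz norms. In this paper we take up the inverse problem for general symmetric norms, and so we allow vectors and operators as values. We say that a symmetric random vector $X\in L_p(\Omega;B)$ with values in a Banach space $B$ \emph{$p$-generates} the symmetric sequence space $E$ if, for independent copies $X_j$ of $X$, the expression $(\E\|\sum_jx_jX_j\|^p)^{1/p}$ is equivalent to $\|x\|_E$ on finitely supported sequences.

We are mainly interested in the noncommutative spaces $B=L_p(\cM)$. For $2<p<\infty$, Junge and Xu \cite{JX} showed that their only symmetric subspaces are $\ell_p$ and $\ell_2$, just as in the commutative case. For $p<2$ the commutative description breaks down. Schechtman \cite{Sch} found, for $1<p<2$, a subspace of the Schatten class $S_p$ with an unconditional basis that does not embed into $L_p[0,1]$. Very recently Gao and Huang \cite{GH} obtained symmetric subspaces of $L_p(\cR)$ that do not embed into $L_p[0,1]$. Here $\cR$ is the hyperfinite $\mathrm{II}_1$ factor. One therefore has to ask what takes the place of Dacunha-Castelle's theorem.

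A closely related problem is to decide which unitary ideals $S_E$ embed into $L_p(\cR)$ for $1\le p<2$. The ideal $S_p$ does not \cite{HRS}. Junge, Sukochev and Zanin \cite{JSZ} proved that $S_E$ does whenever $E\neq\ell_p$ embeds into $L_p[0,1]$, and the examples in \cite{GH} show that this condition is not necessary. If $E$ is only assumed to embed into a noncommutative $L_p$-space, then $S_E$ embeds into \emph{some} noncommutative $L_p$-space by a theorem of Junge \cite[Theorem 0.4]{J2}. Huang, Junge, Sukochev and Zanin \cite{HJSZ} showed that for $E\ne\ell_p$ the new algebra can be taken finite if the original one is. Their argument uses ultraproducts, a construction that does not preserve hyperfiniteness.

Our main result shows that classical independence is enough to produce all symmetric subspaces other than $\ell_p$, and that the random operator can be chosen in the space one started with. We write $\varphi(n)=\|e_1+\dots+e_n\|_E$. A \emph{selector of density} $\theta\in(0,1/2]$ is a random variable that takes each of the values $\pm1$ with probability $\theta/2$ and is zero otherwise.

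\begin{thm}\label{main}
Let $1\le p<2$, let $\cM$ be a von Neumann algebra, and let $E$ be a symmetric sequence space different from $\ell_p$ and $\ell_2$. Suppose that $a_k\in L_p(\cM)$ satisfy
\begin{equation}\label{eq:emb}
\|x\|_E\le\Big\|\sum_kx_ka_k\Big\|_p\le D\|x\|_E,\qquad x\in c_{00}.
\end{equation}
Then there are integers $1=n_1<n_2<\cdots$, each dividing the next, with
\begin{equation}\label{eq:scales}
2^i\,n_i\,n_{i+1}^{1/2}\le\varphi(n_{i+1})\le2^{-i}(n_{i+1}/n_i)^{1/p},\qquad i\ge1.
\end{equation}
For any such sequence, and for $1\le b\le n_{i+1}/n_i$, take pairwise disjoint sets $B_{i,b}\subset\N$ with $|B_{i,b}|=n_i$ and independent selectors $\eta_{i,b}$ of density $1/n_{i+1}$. Then
\begin{equation}\label{eq:X}
X=\sum_{i=1}^\infty\sum_{b=1}^{n_{i+1}/n_i}\eta_{i,b}\sum_{k\in B_{i,b}}a_k
\end{equation}
converges in $L_p(\Omega;L_p(\cM))$, and its independent copies satisfy, for all $x\in c_{00}$,
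\[
\frac1{22}\|x\|_E\le\E\Big\|\sum_jx_jX_j\Big\|_p\le\Big(\E\Big\|\sum_jx_jX_j\Big\|_p^p\Big)^{1/p}\le C\|x\|_E,
\]
where $C$ depends only on $p$ and $D$.
\end{thm}

The space $\ell_2$ is generated by $\eta a_1$ for a single selector $\eta$, whereas $\ell_p$ is a true exception. For commutative $\cM$, Fubini's theorem turns the conclusion into a representation of $\|x\|_E^p$ as an average of $p$-th powers of Orlicz norms. Thus Theorem \ref{main} extends the theorem of Dacunha-Castelle to all von Neumann algebras. Its proof uses neither de Finetti's theorem nor ultraproducts. This is what allows us to settle the problem about ideals.

\begin{cor}\label{cor:ideal}
Let $1\le p<2$ and let $\cM$ be a von Neumann algebra isomorphic to $\cR\vt\cM$. For a symmetric sequence space $E$ the following are equivalent:
\begin{enumerate}[(i)]
\item $E$ embeds into $L_p(\cM)$ and $E\ne\ell_p$.
\item $E$ is $p$-generated by a random vector with values in $L_p(\cM)$.
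\item $S_E$ embeds into $L_p(\cM)$ and $E\ne\ell_p$.
\end{enumerate}
In particular, $S_E$ embeds into $L_p(\cR)$ if and only if $E$ embeds into $L_p(\cR)$ and $E\neq\ell_p$.
\end{cor}

The $i$-th term of \eqref{eq:X} samples the coordinates of $x$ at rate $1/n_i$ and repeats each sampled value $n_i$ times. In this way it reproduces the decreasing rearrangement of $x$ between the places $n_i$ and $n_{i+1}$. The difficulty is to bound the fluctuations on all scales at once, and we do this with an inequality for random multiplicities proved in Section \ref{sec:comb}. Theorem \ref{main} and Corollary \ref{cor:ideal} follow in Sections \ref{sec:main} and \ref{sec:ideal}.

In Section \ref{sec:example} we show how far these spaces can be from the commutative ones. There is a single space $E$ such that $S_E$ embeds into $L_p(\cR)$ for every $1\le p<2$, while $E$ does not embed into $L_0[0,1]$ (Theorem \ref{thm:example}). In Section \ref{sec:general} we solve the inverse problem for $p=1$ when the Banach space $B$ may be chosen freely (Theorem \ref{thm:general}).

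\section{Preliminaries and Notation}

A \emph{symmetric sequence space} is a real Banach sequence space $E$ in which the unit vectors $e_j$ form a normalized $1$-symmetric basis. We write $E=\ell_p$ if the two norms are equivalent, and $c_{00}$ for the finitely supported sequences. The \emph{unitary ideal} $S_E$ is the completion of the finitely supported complex matrices under the $E$-norm of the singular values. All embeddings are linear isomorphic embeddings, and $L_0[0,1]$ carries the topology of convergence in measure. Independent random signs are denoted by $\varepsilon_j$. The symbols $\lesssim$ and $\sim$ stand for inequalities up to constants that depend only on the parameters shown as subscripts.

For the spaces $L_p(\cM)$ we refer to \cite{PX}. If $\cM$ has no trace, we use Haagerup's definition. We only deal with countably many elements at a time, so in estimates we may pass to a corner and assume that $\cM$ is $\sigma$-finite. Let $1\le p\le2$. Then $L_p(\cM)$ has cotype $2$. It has type $p$ with constant $1$, so that
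\begin{equation}\label{eq:type}
\E\Big\|\sum_j\xi_j\Big\|_p^p\le\sum_j\E\|\xi_j\|_p^p
\end{equation}
for independent symmetric random vectors $\xi_j$. Moreover, every random element $Z$ of $L_p(\cM)$ with finitely many values satisfies
\begin{equation}\label{eq:col}
(\E\|Z\|_p^2)^{1/2}\le\min\big\{\|(\E Z^*Z)^{1/2}\|_p,\ \|(\E ZZ^*)^{1/2}\|_p\big\}.
\end{equation}
This is dual to the triangle inequality in $L_{p'/2}(\cM)$, where $1/p+1/p'=1$.

A Banach lattice of cotype $2$ is $2$-concave, with a constant $K\ge1$ that depends only on the cotype constant \cite[Section 1.f]{LT}. For a sequence lattice this means that
\begin{equation}\label{eq:concave}
(\E\|Z\|^2)^{1/2}\le K\|(\E Z^2)^{1/2}\|
\end{equation}
for all random vectors $Z$ with finitely many values, the operations being coordinatewise. For nonnegative $u,w\in c_{00}$ we write $u\prec w$ if $u$ is an average of permutations of $w$. Equivalently, $u$ and $w$ have the same sum and, for every $k$, the sum of the $k$ largest entries of $u$ does not exceed that of $w$. This holds, for instance, if $w$ arises from $u$ by adding up groups of coordinates. In a $2$-concave symmetric space, \eqref{eq:concave} gives
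\begin{equation}\label{eq:schur}
x^2\prec y^2\quad\Longrightarrow\quad\|y\|_E\le K\|x\|_E.
\end{equation}

For $0<r<2$ a change of variables shows that
\begin{equation}\label{eq:power}
u^{r/2}=c_r\int_0^\infty\min(1,s^2u)\,\frac{\dif s}{s^{1+r}},\qquad u\ge0.
\end{equation}
The same kernel appears in \cite[Section 7]{ACPP}. We will combine \eqref{eq:power} with the following form of the second moment method.

\begin{lemma}\label{lem:second}
Let $Z\ge0$ be a random variable with $\E Z=z<\infty$ and $\E Z^2\le7z\max(1,z)$. Then
\[
\tfrac18\min(1,z)\le\E\min(1,Z)\le\min(1,z).
\]
This applies to integrable sums of independent random variables with values in $[0,1]$.
\end{lemma}

\begin{proof}
The upper bound is clear. Since $Z^2=\min(1,Z)\max(Z,Z^2)$, the Cauchy--Schwarz inequality gives $z^2\le\E\min(1,Z)\cdot8z\max(1,z)$. In the independent case, $\E Z^2\le z+z^2$.
\end{proof}

\section{An Inequality for Random Multiplicities}\label{sec:comb}

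Let $\omega_1,\dots,\omega_n$ be independent random variables, independent of the signs $\varepsilon_j$. Assume that $\omega_j$ takes finitely many values $k$, with probabilities $\pi_{jk}>0$. For an array $z=(z_{jk})$ in $L_s(\cM)$ we put $S(z)=\sum_j\varepsilon_jz_{j,\omega_j}$ and
\begin{gather*}
\|z\|_{c,s}=\Big\|\Big(\sum_{j,k}\pi_{jk}z_{jk}^*z_{jk}\Big)^{1/2}\Big\|_s,\qquad
\|z\|_{r,s}=\Big\|\Big(\sum_{j,k}\pi_{jk}z_{jk}z_{jk}^*\Big)^{1/2}\Big\|_s,\\
\|z\|_{d,s}=\Big(\sum_{j,k}\pi_{jk}\|z_{jk}\|_s^s\Big)^{1/s},
\end{gather*}
with a maximum in the last expression if $s=\infty$. For $1\le p<2$ let
\[
\mathcal K_p(z)=\inf\big\{\|u\|_{c,p}+\|v\|_{r,p}+\|w\|_{d,p}\,:\,z=u+v+w\big\}.
\]

\begin{lemma}\label{lem:ros}
For $1\le p<2$ we have $\mathcal K_p(z)\sim_p(\E\|S(z)\|_p^p)^{1/p}$.
\end{lemma}

For $p>1$ this is due to Junge and Xu \cite{JX}. We recall the duality argument, which we also need for $p=1$.

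\begin{proof}
By \eqref{eq:type} and \eqref{eq:col}, the right-hand side is at most $\mathcal K_p(z)$. With respect to the pairing
\[
\langle y,z\rangle=\sum_{j,k}\pi_{jk}\tr(y_{jk}^*z_{jk})=\E\tr\big(S(y)^*S(z)\big),
\]
the norm dual to $\mathcal K_p$ is $\mathcal J(y)=\max\{\|y\|_{c,p'},\|y\|_{r,p'},\|y\|_{d,p'}\}$. Choose $y$ with $\mathcal J(y)\le1$ and $\langle y,z\rangle=\mathcal K_p(z)$. If $p>1$, the noncommutative Rosenthal inequality \cite[Theorem 2.1 and Example 1.3]{JX} states that $(\E\|S(y)\|_{p'}^{p'})^{1/p'}\lesssim_p\mathcal J(y)$, and H\"older's inequality finishes the proof. The case $p=1$ is completed in Section \ref{sec:appendix}.
\end{proof}

For $x\in\R^n$ and a vector $N=(N_1,\dots,N_n)$ of nonnegative integers, let $x^{[N]}$ be the sequence in which $x_j$ is repeated $N_j$ times. The next result is in the spirit of the combinatorial inequalities in \cite{KS1,KS2}. It requires neither independence nor bounds on higher moments of the $N_j$.

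\begin{proposition}\label{prop:mult}
Let $1\le p<2$ and let $E$ be a symmetric sequence space satisfying \eqref{eq:emb}. Let $N_1,\dots,N_n$ be bounded random nonnegative integers with $\E N_j\le3$ for all $j$. Then
\[
\big(\E\|x^{[N]}\|_E^p\big)^{1/p}\lesssim_p D\|x\|_E,\qquad x\in\R^n.
\]
\end{proposition}

\begin{proof}
Let $\omega_j$ be uniformly distributed on $\{1,\dots,L\}$ and put $z_{jk}=x_ja_k$. If the $\omega_j$ are distinct, then $\|S(z)\|_p\le D\|x\|_E$. This fails with probability at most $n^2/L$, and in any case $\|S(z)\|_p\le nD\|x\|_E$. Hence, for large $L$, Lemma \ref{lem:ros} provides a decomposition $z=u+v+w$ with
\[
\|u\|_{c,p}+\|v\|_{r,p}+\|w\|_{d,p}\lesssim_pD\|x\|_E.
\]
We may also assume that $\sum_jN_j\le L$ always. Given $N$, choose disjoint sets $A_j\subset\{1,\dots,L\}$ with $|A_j|=N_j$ uniformly at random. Then $\Pro(k\in A_j)=\E N_j/L\le3/L$. With new independent signs, define for any array $y$
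\[
Z(y)=\sum_j\sum_{k\in A_j}\varepsilon_ky_{jk}.
\]
By \eqref{eq:emb} we have $\|x^{[N]}\|_E\le\|Z(z)\|_p$. Averaging first over the signs, we get
\[
\E Z(u)^*Z(u)\le\frac3L\sum_{j,k}u_{jk}^*u_{jk}.
\]
So \eqref{eq:col} yields $(\E\|Z(u)\|_p^p)^{1/p}\le\sqrt3\|u\|_{c,p}$. In the same way, $(\E\|Z(v)\|_p^p)^{1/p}\le\sqrt3\|v\|_{r,p}$. Finally, \eqref{eq:type}, applied for fixed sets $A_j$, gives $\E\|Z(w)\|_p^p\le3\|w\|_{d,p}^p$. It remains to add the three estimates.
\end{proof}

\section{The case of noncommutative $L_p$-norms}\label{sec:main}

In this section $1\le p<2$ and $E$ satisfies \eqref{eq:emb}. Thus $E$ has type $p$ with constant $D$ and is $2$-concave with a constant $K=K(p,D)$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}[(i)]
\item If $E\ne\ell_p$, then $\varphi(n)/n^{1/p}\to0$.
\item If $E\ne\ell_2$, then $\varphi(n)/n^{1/2}\to\infty$.
\item For all nonnegative decreasing $x\in c_{00}$ and all $n\in\N$,
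\[
\Big(\sum_{j\ge n}x_j^2\Big)^{1/2}\le K\frac{n^{1/2}}{\varphi(n)}\|x\|_E.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Proposition \ref{prop:mult} to $N=ne_J$, where $J$ is uniform on $\{1,\dots,n\}$. We obtain $\varphi(n)n^{-1/p}\|x\|_p\lesssim_pD\|x\|_E$ for $x\in\R^n$. If $\limsup\varphi(n)n^{-1/p}>0$, then the norm of $E$ dominates that of $\ell_p$ on $c_{00}$. Since also $\|x\|_E\le D\|x\|_p$, this means that $E=\ell_p$.

(ii) For $x\in\R^n$ we have $n^{-1}\|x\|_2^2(1,\dots,1)\prec x^2\prec\|x\|_2^2e_1$. By \eqref{eq:schur},
\[
K^{-1}\|x\|_2\le\|x\|_E\le K\varphi(n)n^{-1/2}\|x\|_2.
\]
So $E=\ell_2$ as soon as $\liminf\varphi(n)n^{-1/2}<\infty$.

(iii) Let $t$ be the left-hand side. If $t\le n^{1/2}x_n$, we use $x_n\varphi(n)\le\|x\|_E$. Otherwise $(x_j^2)_{j\ge n}\prec(t^2/n)(e_1+\dots+e_n)$, and we use \eqref{eq:schur}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
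By parts (i) and (ii) of Lemma \ref{lem:phi}, every sufficiently large multiple $n_{i+1}$ of $n_i$ satisfies \eqref{eq:scales}. Put $m_i=n_{i+1}/n_i$, let $(\eta_{j,i,b})_{i,b}$, $j\in\N$, be independent copies of the family of selectors, and define
\[
W_j^{(i)}=\sum_{b=1}^{m_i}\eta_{j,i,b}\one_{B_{i,b}}\in E.
\]
Since $E$ has type $p$, for $i\ge2$ and $|x_j|\le1$ we get from \eqref{eq:scales}
\begin{equation}\label{eq:early}
\Big\|\sum_{j\le n_{i-1}}x_jW_j^{(i)}\Big\|_{L_p(E)}\le D\Big(\frac{n_{i-1}m_i}{n_{i+1}}\Big)^{1/p}\varphi(n_i)\le D2^{1-i}.
\end{equation}
In particular, $\sum_iW_j^{(i)}$ converges in $L_p(E)$, and so the series \eqref{eq:X} converges. By \eqref{eq:emb} it suffices to estimate the $E$-norm of
\[
W=\sum_{i,j}x_jW_j^{(i)}.
\]
We may assume that $x$ is nonnegative and decreasing with $\|x\|_E=1$.

\emph{The upper estimate.} Put $n_0=1$. We split the pairs $(i,j)$ into three classes. By \eqref{eq:early}, the pairs with $j<n_{i-1}$ contribute at most $D$ to $\|W\|_{L_p(E)}$. For the pairs with $j\ge n_{i+2}$ we use the triangle inequality over $b$, then Lemma \ref{lem:phi}(iii) and \eqref{eq:scales}:
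\[
\Big\|\sum_{j\ge n_{i+2}}x_jW_j^{(i)}\Big\|_{L_2(E)}\le m_i\varphi(n_i)\Big(\sum_{j\ge n_{i+2}}x_j^2\Big)^{1/2}\le K\frac{n_{i+1}n_{i+2}^{1/2}}{\varphi(n_{i+2})}\le K2^{-i-1}.
\]
Together these pairs contribute at most $K$.

Let $Z$ be the sum over the remaining pairs, those with $n_{i-1}\le j<n_{i+2}$. For each $j$ the set $I(j)$ of corresponding indices $i$ has at most three elements. Therefore the bounded random integers
\[
N_j=\sum_{i\in I(j)}n_i\sum_{b=1}^{m_i}|\eta_{j,i,b}|
\]
satisfy $\E N_j\le3$. Denote by $\E'$ the conditional expectation given all $|\eta_{j,i,b}|$. The signs of the nonzero selectors remain independent, so
\[
\E'Z^2=\sum_j\sum_{i\in I(j)}\sum_bx_j^2|\eta_{j,i,b}|\one_{B_{i,b}}.
\]
This vector arises from $(x^{[N]})^2$ by adding up groups of coordinates. Now \eqref{eq:concave} and \eqref{eq:schur} give
\[
(\E'\|Z\|_E^p)^{1/p}\le K\|(\E'Z^2)^{1/2}\|_E\le K^2\|x^{[N]}\|_E.
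\]
By Proposition \ref{prop:mult}, $\|Z\|_{L_p(E)}\lesssim_pK^2D$. This proves the upper estimate.

\emph{The lower estimate.} The random vector
\[
V=\sum_i\sum_{n_i\le j<n_{i+1}}x_jW_j^{(i)}
\]
is a conditional expectation of $W$, so $\E\|W\|_E\ge\E\|V\|_E$. The integer intervals $G=[gn_i,(g+1)n_i)$ with $i\ge1$ and $1\le g<m_i$ form a partition of $\N$. For such an interval let $A_G$ be the following event: there is exactly one pair $(j,b)\in G\times\{1,\dots,m_i\}$ with $\eta_{j,i,b}\ne0$, and for this $b$ we have $\eta_{j',i,b}=0$ for all $j'\in[n_i,n_{i+1})\setminus G$. There are $n=n_{i+1}\ge2$ pairs $(j,b)$, each of density $1/n$. Hence
\[
\Pro(A_G)\ge\Big(1-\frac1n\Big)^{n-1}\Big(1-\frac1n\Big)^n\ge\frac1{4e}\ge\frac1{11}.
\]
On $A_G$ we have $|V|=x_j\ge x_{\max G}$ throughout the set $B_{i,b}$, which has $|G|$ elements. Different intervals whose events occur lead to different sets $B_{i,b}$. By the symmetry of $E$ and Jensen's inequality,
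\[
\E\|V\|_E\ge\E\Big\|\sum_G\one_{A_G}\,x_{\max G}\one_G\Big\|_E\ge\frac1{11}\Big\|\sum_Gx_{\max G}\one_G\Big\|_E.
\]
For $j\in G$ we have $\max G\le2j-1$. So the last norm is at least $\|(x_{2j-1})_j\|_E\ge1/2$, and the proof is complete.
\end{proof}

\begin{rmk}
The law of the coefficients in \eqref{eq:X} depends on $E$ only through $\varphi$. Write $X=\sum_\nu\eta_\nu z_\nu$, where $\eta_\nu$ has density $\theta_\nu$. Applying Lemma \ref{lem:ros} to the partial sums, we see that $\|x\|_E$ is equivalent to
\[
\sup_m\,\inf\Big\{\Big\|\Big(\sum\theta_\nu u_{j\nu}^*u_{j\nu}\Big)^{\frac12}\Big\|_p+\Big\|\Big(\sum\theta_\nu v_{j\nu}v_{j\nu}^*\Big)^{\frac12}\Big\|_p+\Big(\sum\theta_\nu\|w_{j\nu}\|_p^p\Big)^{\frac1p}\Big\}.
\]
Here the sums run over all $j$ and all $\nu\le m$, and $x_jz_\nu=u_{j\nu}+v_{j\nu}+w_{j\nu}$. For scalar $z_\nu$ this is, up to constants, the Orlicz norm given by $M(t)=\sum_\nu\theta_\nu\min(|tz_\nu|^p,|tz_\nu|^2)$.
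\end{rmk}

\section{Unitary ideals that are isomorphic to subspaces of $L_p(\cR)$}\label{sec:ideal}

To pass from sequences to matrices we need a version of $\sum_jx_j\eta_j$ that depends linearly on a matrix $x$. Constructions of this kind, based on Poisson processes, were used by Junge \cite{J1} and in \cite{JSZ}. For selectors the fermionic second quantization does the job exactly. We call a von Neumann algebra with a faithful normal tracial state \emph{hyperfinite} if it is generated by an increasing sequence of finite-dimensional subalgebras. Such algebras admit trace preserving embeddings into $\cR$.

\begin{lemma}\label{lem:fock}
For every $\theta\in(0,1/2]$ there are a hyperfinite algebra $\cG$ and a linear, adjoint preserving map $\Lambda$ from the finitely supported matrices into $\cG$ with the following property. If $x$ is self-adjoint with eigenvalues $\lambda_j$, then $\Lambda(x)$ has the distribution of $\sum_j\lambda_j\eta_j$, where the $\eta_j$ are independent selectors of density $\theta$.
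\end{lemma}

\begin{proof}
Choose $\delta\in(0,1/2]$ with $2\delta(1-\delta)=\theta$. Let $F_n$ be the exterior algebra of $\C^n$, and let $\mathcal A_n$ be the algebra of degree preserving operators on $F_n$. It carries the faithful tracial state
\[
\tau_n(g)=\sum_{m=0}^n\delta^m(1-\delta)^{n-m}\tr\big(g|_{\wedge^m\C^n}\big).
\]
With respect to $F_{n+1}=F_n\oplus(F_n\wedge e_{n+1})$, the map $g\mapsto g\oplus g$ is a unital trace preserving embedding of $\mathcal A_n$ into $\mathcal A_{n+1}$. Let $\mathcal A$ be the hyperfinite algebra generated by the union. For an $n\times n$ matrix $x$ define $\Gamma(x)\in\mathcal A_n$ by
\[
\Gamma(x)(\xi_1\wedge\dots\wedge\xi_m)=\sum_{l=1}^m\xi_1\wedge\dots\wedge x\xi_l\wedge\dots\wedge\xi_m.
\]
The map $\Gamma$ is linear, preserves adjoints, and is compatible with the embeddings. If $x$ is self-adjoint, then $\Gamma(x)$ has the eigenvalues $\sum_{j\in A}\lambda_j$, $A\subset\{1,\dots,n\}$, with weights $\delta^{|A|}(1-\delta)^{n-|A|}$. So it is distributed as $\sum_j\lambda_j\beta_j$, where the $\beta_j$ are independent and $\{0,1\}$-valued with mean $\delta$. The difference of two independent copies of $\beta_j$ is a selector of density $\theta$. Thus we can take $\cG=\mathcal A\vt\mathcal A$ and $\Lambda(x)=\Gamma(x)\otimes1-1\otimes\Gamma(x)$.
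\end{proof}

\begin{proposition}\label{prop:lift}
Let $1\le p<2$, let $\eta_\nu$ be independent selectors and let $z_\nu\in L_p(\cM)$. If $X=\sum_\nu\eta_\nu z_\nu$ converges in $L_p(\Omega;L_p(\cM))$ and $p$-generates $E$, then $S_E$ embeds into $L_p(\cR\vt\cM)$.
\end{proposition}

\begin{proof}
We give the $2\times2$ matrices $\mathbb M_2$ their normalized trace. Then $z\mapsto\tilde z=\left(\begin{smallmatrix}0&z\\z^*&0\end{smallmatrix}\right)$ is a real-linear isometry of $L_p(\cM)$ into the self-adjoint part of $L_p(\mathbb M_2\otimes\cM)$. Apply Lemma \ref{lem:fock} to the density of each $\eta_\nu$, and regard the resulting maps $\Lambda_\nu$ as taking values in different factors of the infinite tensor product $\cG$ of the resulting algebras.

Let $x$ be a self-adjoint matrix with eigenvalues $\lambda_j$. The operators $\Lambda_\nu(x)$ commute and have the joint distribution of $(\sum_j\lambda_j\eta_{j,\nu})_\nu$. Hence, for every finite set $F$,
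\[
\Big\|\sum_{\nu\in F}\Lambda_\nu(x)\otimes\tilde z_\nu\Big\|_p^p=\E\Big\|\sum_j\lambda_j\sum_{\nu\in F}\eta_{j,\nu}z_\nu\Big\|_p^p.
\]
Therefore $Tx=\sum_\nu\Lambda_\nu(x)\otimes\tilde z_\nu$ converges, and $\|Tx\|_p$ is equivalent to $\|\lambda\|_E=\|x\|_{S_E}$. The same series defines a complex-linear map on all finitely supported matrices, and $T(x^*)=(Tx)^*$. On both sides the norm of an element is equivalent to the sum of the norms of its real and imaginary parts. So $T$ extends to an embedding of $S_E$ into $L_p(\cG\vt\mathbb M_2\vt\cM)$. Since $\cG\vt\mathbb M_2$ is hyperfinite, this is a subspace of $L_p(\cR\vt\cM)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ideal}]
Assume (i). By Theorem \ref{main}, or by Khintchine's inequality if $E=\ell_2$, the space $E$ is $p$-generated by a series as in Proposition \ref{prop:lift}. This gives (ii) and (iii). The implication from (iii) to (i) follows by restriction to diagonal matrices.

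Assume (ii). Then $E$ embeds into $L_p([0,1];L_p(\cM))\subset L_p(\cR\vt\cM)$. Given $\epsilon>0$, we can realize the generating vector as $X'+X''$, where both terms are symmetric, $X'$ has finitely many values, and $\E\|X''\|_p^p\le\epsilon^p$. By \eqref{eq:type},
\[
(\E\|X_1+\dots+X_n\|_p^p)^{1/p}\le C(X')n^{1/2}+\epsilon n^{1/p}.
\]
So $\varphi(n)=o(n^{1/p})$ and $E\ne\ell_p$. The last assertion follows because, for $1\le p<2$, $S_p$ does not embed into the $L_p$-space of a finite von Neumann algebra \cite{HRS}.
\end{proof}

\section{A symmetric space that is not isomorphic to a subspace of $L_0$}\label{sec:example}

\begin{thm}\label{thm:example}
There is a symmetric sequence space $E$ that does not embed into $L_0[0,1]$, although $S_E$ embeds into $L_p(\cR)$ for every $1\le p<2$.
\end{thm}

As in \cite{MS} and \cite{GH}, we first construct a space with an unconditional basis and then place it inside a symmetric one. Our obstruction is that a random low-dimensional part of the discrete cube samples scalar functions almost as well as independent points do. Hypercontractivity was used for a related sampling problem on the sphere by Klartag and Regev \cite{KR}.

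For $1\le q<2$ and $d\ge2$ let $Y_{d,q}$ be the space of real families $y=(y_v)$ indexed by $v\in\{-1,1\}^d$. The norm of $y$ is the $S_q$-norm of the $d\times2^d$ matrix with columns $d^{-1/2}y_vv$. The unit vectors form a normalized $1$-unconditional basis.

\begin{proposition}\label{prop:cube}
For $0<r<2$, every embedding of $Y_{d,q}$ into $L_r[0,1]$ has distortion at least $c_r(d/\log^2d)^{1/q-1/2}$, where $c_r>0$ depends only on $r$.
\end{proposition}

This is optimal up to the logarithm, since on matrices with $d$ rows the $S_q$-norm is $d^{1/q-1/2}$-equivalent to the Hilbert--Schmidt norm.

\begin{proof}
Let $v_1,\dots,v_d$ be independent and uniform on $\{-1,1\}^d$, and put $m=\lceil2\log^2d\rceil$. Choose, independently and uniformly, a point $u\in\{-1,1\}^d$, a map $h:\{1,\dots,d\}\to\{1,\dots,m\}$ and points $\sigma_1,\dots,\sigma_d\in\{-1,1\}^m$. Define
\[
v_j'(i)=u(i)\,\sigma_j(h(i)),\qquad1\le i,j\le d.
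\]
Each $v_j'$ is uniform on the cube, and together they span a space of dimension at most $m$. We claim that for every function $w\ge0$ on the cube
\begin{equation}\label{eq:sample}
\E\Big(\sum_jw(v_j)\Big)^{r/2}\le8\,\E\Big(\sum_jw(v_j')\Big)^{r/2}.
\end{equation}
Fix $s>0$, let $f=\min(1,s^2w)$, let $\mu$ be the mean of $f$, and put $\bar\mu=\max(\mu,1/d)$. Given $\sigma_1$ and $\sigma_2$, the pairs $(v_1'(i),v_2'(i))$ are independent pairs of symmetric signs with correlation $\rho=\langle\sigma_1,\sigma_2\rangle/m$. The Bonami--Beckner inequality in its two-function form (see \cite[Chapters 9 and 10]{OD}) gives
\[
\E\big(f(v_1')f(v_2')\mid\sigma_1,\sigma_2\big)\le\|f\|_{1+|\rho|}^2\le\mu\cdot\bar\mu^{\frac{1-|\rho|}{1+|\rho|}}\le\mu\bar\mu\,d^{2|\rho|}.
\]
Moreover, $\E d^{2|\rho|}\le2\exp(2\log^2d/m)\le6$. Hence $Z=\sum_jf(v_j')$ has mean $z=d\mu$ and satisfies $\E Z^2\le z+6z\max(1,z)$. By Lemma \ref{lem:second},
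\[
\E\min\Big(1,s^2\sum_jw(v_j)\Big)\le\min(1,z)\le8\,\E\min\Big(1,s^2\sum_jw(v_j')\Big).
\]
Integrating by means of \eqref{eq:power}, we obtain \eqref{eq:sample}.

Now suppose that $\|y\|\le\|\sum_vy_vg_v\|_r\le D\|y\|$ for some $g_v\in L_r[0,1]$. Unconditionality and Khintchine's inequality imply
\[
\|y\|^r\lesssim_r\int_0^1\Big(\sum_vy_v^2g_v(t)^2\Big)^{r/2}\dif t\lesssim_rD^r\|y\|^r.
\]
Let $A$ and $A'$ be the $d\times d$ matrices with columns $d^{-1/2}v_j$ and $d^{-1/2}v_j'$. If $y_v^2$ is the number of indices $j$ with $v_j=v$, then $\|y\|=\|A\|_{S_q}$, and likewise for $A'$. So \eqref{eq:sample}, applied to $w(v)=g_v(t)^2$ for each $t$, yields
\begin{equation}\label{eq:AA}
\E\|A\|_{S_q}^r\lesssim_rD^r\,\E\|A'\|_{S_q}^r.
\end{equation}
Since $A'$ has rank at most $m$, we have $\|A'\|_{S_q}\le m^{1/q-1/2}d^{1/2}$. On the other hand, $P=A^*A$ satisfies $\tr P=d$ and $\E\tr P^2\le2d$. With probability at least $1/2$ we have $\tr P^2\le4d$, and then H\"older's inequality
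\[
(\tr P)^{2-q/2}\le\tr P^{q/2}\,(\tr P^2)^{1-q/2}
\]
shows that $\|A\|_{S_q}^q\ge d/4$. Thus \eqref{eq:AA} gives $D\gtrsim_r(d/m)^{1/q-1/2}$.
\end{proof}

For $k\ge2$ put $q_k=2-1/k$ and choose $d_k$ with $(d_k/\log^2d_k)^{1/q_k-1/2}\ge k$. Let $Y$ be the $\ell_2$-sum of the spaces $Y_{d_k,q_k}$. By Proposition \ref{prop:cube}, $Y$ does not embed into $L_{1/2}[0,1]$. Nikishin's factorization theorem (see \cite[Section III.H]{W}) implies that every Banach subspace of $L_0[0,1]$ embeds into $L_{1/2}[0,1]$. Hence $Y$ does not embed into $L_0[0,1]$.

\begin{lemma}\label{lem:Y}
The space $Y$ embeds into $L_p(\cR)$ for every $1\le p<2$.
\end{lemma}

\begin{proof}
Choose $k_0\ge2$ with $q:=q_{k_0}>p$. A finite-dimensional summand does not matter, and we may pass to self-adjoint matrices as in Proposition \ref{prop:lift}. So it suffices to embed the finitely supported sequences $z=(z_k)_{k\ge k_0}$ of self-adjoint matrices, with the norm $(\sum_k\|z_k\|_{S_{q_k}}^2)^{1/2}$.

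Put $\theta_{k,0}=1/2$ and $\theta_{k,l}=2^{-q_kl}/k$ for $l\ge1$. Then, with absolute constants,
\begin{equation}\label{eq:G}
\sum_{l\ge0}\theta_{k,l}\min(1,4^lt^2)\sim\min(1,|t|^{q_k}).
\end{equation}
This is clear for $|t|>1$. If $2^{-L-1}<|t|\le2^{-L}$ with $L\geq0$, the terms with $l\le L$ add up to $t^2(\frac12+\frac1k\sum_{l=1}^L2^{l/k})\sim t^22^{L/k}\sim|t|^{q_k}$, and the sum of the others is $\lesssim2^{-q_kL}$.

Let $\Lambda_{k,l}$ be the maps of Lemma \ref{lem:fock} for the densities $\theta_{k,l}$, placed in different tensor factors, and let $Tz=\sum_{k,l}2^l\Lambda_{k,l}(z_k)$. The series converges in $L_p$ because $q_k>p$. If $\lambda_{k,j}$ are the eigenvalues of $z_k$, then $Tz$ is distributed as $\sum_{k,j,l}2^l\lambda_{k,j}\eta_{k,j,l}$ with independent selectors of density $\theta_{k,l}$. Khintchine's inequality, \eqref{eq:power}, Lemma \ref{lem:second} and \eqref{eq:G} give
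\begin{align*}
\|Tz\|_p^p&\sim\E\Big(\sum_{k,j,l}4^l\lambda_{k,j}^2\eta_{k,j,l}^2\Big)^{p/2}\\
&\sim_p\int_0^\infty\min\Big(1,\sum_ks^{q_k}\|z_k\|_{S_{q_k}}^{q_k}\Big)\frac{\dif s}{s^{1+p}}.
\end{align*}
For $t\in[0,1]$ we have $t^2\le t^{q_k}\le2t^2+2^{-k}$. So if $z$ has norm $1$, the minimum equals $1$ for $s\ge1$ and is at most $3s^q$ for $s\le1$. The integral therefore lies between $1/p$ and $1/p+3/(q-p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Let $(y_n)$ be the normalized $1$-unconditional basis of $Y$. By Lemma \ref{lem:Y}, $Y$ has cotype $2$, so it satisfies \eqref{eq:concave} for some $K$. Divide $\N$ into consecutive intervals $I_n$ whose lengths $L_n$ grow so fast that
\[
\delta_n=L_n^{-1/2}\Big(1+\sum_{i<n}L_i^{1/2}\Big)\quad\text{satisfies}\quad\sum_n\delta_n\le\frac14.
\]
With independent selectors $\eta_l$ of density $4^{-l}$ let
\[
X=\sum_n\Big(\sum_{l\in I_n}2^l\eta_l\Big)y_n.
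\]
This series converges in $L_p(\Omega;Y)$ for all $1\le p<2$. Let $E$ be the symmetric sequence space with norm $\|x\|_E=\E\|\sum_jx_jX_j\|_Y/\E\|X\|_Y$.

We first show that $X$ $p$-generates $E$ for every $1\le p<2$. The Hoffmann-J{\o}rgensen inequality \cite[Theorem 6.20]{LeT} states that
\[
\Big(\E\Big\|\sum_jx_jX_j\Big\|_Y^p\Big)^{1/p}\lesssim_p\E\Big\|\sum_jx_jX_j\Big\|_Y+\Big(\E\sup_{j,l}|2^lx_j\eta_{j,l}|^p\Big)^{1/p}.
\]
By a union bound, the supremum exceeds $t$ with probability at most $2\|x\|_2^2/t^2$. So the last term is $\lesssim_p\|x\|_2$. Khintchine's inequality, applied to the first coordinate of $X$, shows that $\|x\|_E$ dominates $\|x\|_2$. This proves our assertion. By Lemma \ref{lem:Y} and Proposition \ref{prop:lift}, $S_E$ embeds into $L_p(\cR\vt\cR)=L_p(\cR)$ for all $1\le p<2$.

It remains to find $Y$ in $E$. Take disjoint sets $B_n\subset\N$ with $|B_n|=4^{\max I_n}$, and let
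\[
U_n=(|B_n|L_n)^{-1/2}\sum_{j\in B_n}X_j.
\]
Let $\zeta_n$ be the $n$-th coordinate of $U_n$. For $l\in I_n$ the variable $2^l\eta_l$ has variance $1$ and fourth moment $4^l\le|B_n|$. Hence $\E\zeta_n^2=1$ and $\E\zeta_n^4\le4$, which implies $\E|\zeta_n|\ge1/2$. For $i<n$ the $i$-th coordinate of $U_n$ has $L_2$-norm $(L_i/L_n)^{1/2}$. The coordinates with $i>n$ together have expected norm at most
\[
(|B_n|/L_n)^{1/2}\sum_{l>\max I_n}2^{-l}=L_n^{-1/2}.
\]
Thus $\E\|U_n-\zeta_ny_n\|_Y\le\delta_n$. Let $c\in c_{00}$ satisfy $\|\sum_nc_ny_n\|_Y=1$. Jensen's inequality and \eqref{eq:concave} give $\frac12\le\E\|\sum_nc_n\zeta_ny_n\|_Y\le K$. Since $|c_n|\le1$, we conclude that
\[
\frac14\le\E\Big\|\sum_nc_nU_n\Big\|_Y\le K+\frac14.
\]
So the vectors $(|B_n|L_n)^{-1/2}\one_{B_n}$ span a copy of $Y$ in $E$, and $E$ does not embed into $L_0[0,1]$.
\end{proof}

\section{The case of arbitrary Banach spaces}\label{sec:general}

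If we are free to choose the space in which $X$ takes its values, then only the obstructions coming from Khintchine's inequality and the law of large numbers remain. The proof uses random hashing with signs, as in the sketch of Charikar, Chen and Farach-Colton \cite{CCF}.

\begin{thm}\label{thm:general}
For a symmetric sequence space $E$ the following are equivalent:
\begin{enumerate}[(i)]
\item $E$ is $1$-generated by a random vector with values in some Banach space.
\item $E\ne\ell_1$, and there is $C>0$ with $\|x\|_2\le C\|x\|_E$ for all $x\in c_{00}$.
\item For every $\epsilon>0$ there is a symmetric random vector $X$ with values in a compact subset of a Banach space such that, for all $x\in c_{00}$,
\[
\E\bigg|\,\Big\|\sum_jx_jX_j\Big\|-\|x\|_E\bigg|\le\epsilon\|x\|_E.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (iii) implies (i). Assume (i). The law of large numbers for Bochner integrable vectors gives $\varphi(n)=o(n)$. Khintchine's inequality, applied to a functional that does not vanish almost surely on $X$, gives the lower $\ell_2$-estimate.

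Now assume (ii). Let $\|x\|_{(k)}$ be the sum of the $k$ largest numbers $|x_j|$. For independent $J_j$, uniform on $\{1,\dots,L\}$, put $h(x)=\sum_j\varepsilon_jx_je_{J_j}\in\R^L$. We claim that for every $k$ there is $L=L_k$ with
\begin{equation}\label{eq:hash}
\E\big|\,\|h(x)\|_{(k)}-\|x\|_{(k)}\big|\le2^{-k}\frac\epsilon C\|x\|_2,\qquad x\in c_{00}.
\end{equation}
Let $\|x\|_2=1$ and $m\ge k$. Write $x=x'+x''$, where $x'$ consists of the $m$ coordinates of largest modulus. Then
\[
\E\|h(x'')\|_\infty^4\le\E\|h(x'')\|_4^4\le\|x''\|_4^4+\frac3L\le\frac1m+\frac3L.
\]
Moreover, $\|h(x')\|_{(k)}=\|x\|_{(k)}$ outside an event of probability at most $m^2/L$, and both numbers are at most $m^{1/2}$. So the left-hand side of \eqref{eq:hash} is at most $k(1/m+3/L)^{1/4}+m^{5/2}/L$. Choosing first $m$ and then $L$ proves the claim.

Let $\mathcal F$ be the set of nonnegative decreasing sequences in the unit ball of $E^*$. Every $f\in\mathcal F$ satisfies $f_k\le\varphi(k)/k\le1$. Since $\|x\|_E\ge\|x\|_1\varphi(n)/n$ on $\R^n$ and $E\ne\ell_1$, we have $\varphi(k)/k\to0$. Summation by parts therefore gives
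\[
\|x\|_E=\sup_{f\in\mathcal F}\sum_k(f_k-f_{k+1})\|x\|_{(k)}.
\]
Let $B$ be the completion of the algebraic direct sum of the spaces $\R^{L_k}$ under the norm
\[
\|(h_k)_k\|_B=\sup_{f\in\mathcal F}\sum_k(f_k-f_{k+1})\|h_k\|_{(k)}.
\]
Let $X$ have independent components, the $k$-th being uniform on $\{\pm e_1,\dots,\pm e_{L_k}\}$. The components with $k\ge n$ together have norm at most $\varphi(n)/n$, so $X$ takes its values in a compact subset of $B$. If $h_k(x)$ denotes the $k$-th component of $\sum_jx_jX_j$, then
\[
\bigg|\,\Big\|\sum_jx_jX_j\Big\|_B-\|x\|_E\bigg|\le\sum_k\big|\,\|h_k(x)\|_{(k)}-\|x\|_{(k)}\big|.
\]
Now (iii) follows from \eqref{eq:hash}.
\end{proof}

\section{Appendix}\label{sec:appendix}

We finish the proof of Lemma \ref{lem:ros} for $p=1$. Three-term estimates of this kind in noncommutative $L_1$ go back to Junge \cite{J3}. The argument below follows the truncation method of Haagerup and Musat \cite{HM}.

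\begin{lemma}\label{lem:fourth}
Let $u_1,\dots,u_n$ be independent symmetric random elements of the unit ball of $\cM$, each with finitely many values. Assume that $\sum_j\E u_j^*u_j\le2$ and $\sum_j\E u_ju_j^*\le2$. Then $U=\sum_ju_j$ satisfies $\E|U|^4\le16$ and $\E|U^*|^4\le16$.
\end{lemma}

\begin{proof}
Put $A_j=\E u_j^*u_j$ and $B_j=\E u_ju_j^*$. By symmetry and independence,
\[
\E|U|^4=\sum_j\E|u_j|^4+\sum_{i\ne j}A_iA_j+\sum_{i\ne j}\E u_i^*B_ju_i+\sum_{i\ne j}\E(u_i^*u_j)(u_i^*u_j).
\]
All four sums are self-adjoint. The first is at most $2$, the second is at most $(\sum_jA_j)^2\le4$, and the third is positive and at most $4$. By the operator Cauchy--Schwarz inequality, the norm of the fourth is at most
\[
\Big\|\sum_{i\ne j}\E u_i^*B_ju_i\Big\|^{1/2}\Big\|\sum_{i\ne j}\E u_j^*B_iu_j\Big\|^{1/2}\le4.
\]
The same argument applies to the adjoints.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ros} for $p=1$]
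Let $y$ satisfy $\mathcal J(y)\le1$ and $\langle y,z\rangle=\mathcal K_1(z)$. Put $S=S(y)$ and $R=S\one_{(8,\infty)}(|S|)$. Then
\[
\|S-R\|_\infty\le8,\qquad R^*R\le|S|^4/64,\qquad RR^*\le|S^*|^4/64.
\]
Lemma \ref{lem:fourth} applies to $S$, and it still applies after conditioning on an event $\{\omega_j=k\}$. Hence $\E R^*R$, $\E RR^*$ and $\E(R^*R\mid\omega_j=k)$ are all at most $1/4$.

Define $y_{jk}'=\E(\varepsilon_jR\mid\omega_j=k)$. The last of the three bounds gives $\|y_{jk}'\|_\infty\le1/2$. The functions $\pi_{jk}^{-1/2}\varepsilon_j\one_{\{\omega_j=k\}}$ are orthonormal, so Bessel's inequality gives
\[
\sum_{j,k}\pi_{jk}\,y_{jk}'^*y_{jk}'\le\E R^*R,\qquad\sum_{j,k}\pi_{jk}\,y_{jk}'y_{jk}'^*\le\E RR^*.
\]
Thus $\mathcal J(y')\le1/2$. Since $\E\tr(R^*S(z))=\langle y',z\rangle$, we obtain
\[
\mathcal K_1(z)=\E\tr\big((S-R)^*S(z)\big)+\langle y',z\rangle\le8\,\E\|S(z)\|_1+\tfrac12\mathcal K_1(z).
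\]
Therefore $\mathcal K_1(z)\le16\,\E\|S(z)\|_1$.
\end{proof}

\end{document}
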